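\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}
\usepackage[ruled]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}{\mathrm{Lap}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf The sample complexity of equilibrium seeking in stochastic\\
mixed-integer games with a generalized ordinal potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many random scenarios are needed to find a pure
$\epsilon$-Nash equilibrium when costs are expectations of
$[0,1]$-valued functions under an unknown law. There are $N$ agents,
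each with at most $2^d$ strategies once continuous variables are
discretized, and a generalized ordinal potential allows at most $T$
improvements of size $\epsilon/2$. We give a proximal-like algorithm
that uses $\tilde O(d\sqrt T/\epsilon+d/\epsilon^2)$ scenarios. It reuses
one sample throughout and reweights it to remove the bias caused by
reuse. For small $\epsilon$, $64\le T\le 32N$ and $d$ at least a
constant multiple of $\log(NT)$, we prove that this is optimal up to a
power of $\log(1/\epsilon)$, even among centralized methods with
unlimited computing power. For exact potential games, the algorithm
uses $\tilde O(d\sqrt N/\epsilon^{3/2}+d/\epsilon^2)$ scenarios, whereas
minimizing the sampled potential can require $\Omega(dN/\epsilon^2)$.
\end{abstract}

\section{Introduction}

Integer restrictions remove the convexity behind most equilibrium
seeking methods. A potential function \cite{MS96} can take its place,
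because it limits the number of significant unilateral improvements
\cite{FPS11,Sag17}. Fabiani, Franci, Sagratella, Schmidt and Staudigl
\cite{FFSSS22} build on this to design proximal-like algorithms for
mixed-integer Nash equilibrium problems (MI-NEPs). In their inexact
scheme, an agent keeps its strategy as long as it is nearly optimal.
They suggest that the errors may come from learning, and they leave
stochastic MI-NEPs for future work.

We ask how much data such a problem requires. Costs are expectations of
known $[0,1]$-valued functions of the strategies and of a random
scenario, whose law is accessible only through independent samples.
Suppose that each of $N$ agents has at most $2^d$ strategies and that
the potential allows at most $T$ improvements of size $\epsilon/2$.
Checking one candidate equilibrium takes $\tilde O(d/\epsilon^2)$
scenarios, where $\tilde O$ hides powers of $\log(NT/\epsilon)$. Finding
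one is harder, since the iterates depend on the sample, which then
misjudges them. Sample average approximation \cite{KSH02} avoids this by
estimating the costs of all profiles, at a price of
$O(dN/\epsilon^2)$ scenarios. Resampling after every move costs
$\tilde O(dT/\epsilon^2)$. The best remedy known to us comes from
adaptive data analysis: a reusable holdout \cite{DFHPRR15}, analyzed as
in \cite{BNSSSU16}, gives $\tilde O(d\sqrt T/\epsilon^2)$.

We show that the answer is governed by
\begin{equation}\label{eq:rate}
 d\left(\frac{\sqrt T}{\epsilon}+\frac1{\epsilon^2}\right).
\end{equation}
More precisely, i) a Gauss--Seidel scheme with a random switching cost
attains \eqref{eq:rate} up to logarithmic factors, and ii) no method
improves on \eqref{eq:rate} by more than a constant over generalized
ordinal potential games, provided that $\epsilon\le1/128$,
$64\le T\le32N$ and $d$ is at least a constant multiple of $\log T$.
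Thus, up to $1/\epsilon^2$ moves cost essentially no more data than one
check, and beyond that point the cost grows as $\sqrt T$. The lower
bound does not cover the smaller class of exact potential games.

The bounds of \cite{DFHPRR15,BNSSSU16} keep the sample representative of
its law, and this approach cannot beat the rate $\sqrt k/\epsilon^2$
for $k$ adaptively chosen expectations \cite{NSSSU18}. We let the sample
become biased and correct it with a chain of other samples, each
exposed less than the preceding one. The noisy comparisons are the
sparse vector technique of differential privacy \cite{DR14}. Counting
corrections by a potential argument is borrowed from private
multiplicative weights \cite{HR10}, and the reweighting resembles
survey calibration \cite{DS92}. Our lower bound adapts the tracing
arguments of \cite{HU14,SU15} and the selection bound of \cite{SU17}.
The adversary of \cite{HU14,SU15} reveals its queries one at a time.
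Here the whole game is visible for every sampled scenario, so the
tracing has to be enforced by the equilibrium conditions.

Stochastic potential games with continuous strategies are treated in
\cite{LS20,Xiao26}. The sample complexity of stochastic integer
optimization, with the same kind of data but with global minimizers as
the goal, is studied in \cite{CZMB26}.

The model is set up in \S\ref{sec:problem}. The algorithm is analyzed in
\S\ref{sec:algo} and the lower bound is proved in \S\ref{sec:lower}.
An example in \S\ref{sec:example} compares our method with sample
average approximation, and \S\ref{sec:conclusion} lists open questions.

\section{Problem formulation and preliminaries}\label{sec:problem}

Agent $i\in\mc I\coloneqq\{1,\dots,N\}$ chooses $x_i$ in a nonempty
compact set $\mc X_i\subseteq\R^{n_i^c}\times\Z^{n_i^d}$. We write
$\mc X\coloneqq\prod_i\mc X_i$ and consider the stochastic MI-NEP
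\begin{equation}\label{eq:game}
 \forall i\in\mc I:\ \min_{x_i\in\mc X_i}
 J_i(x_i,\bx_{-i})\coloneqq\E_{\xi\sim\mc D}F_i(x_i,\bx_{-i},\xi).
\end{equation}
The functions $F_i:\mc X\times\Xi\to[0,1]$ are known and measurable in
$\xi$. The law $\mc D$ is unknown. A \emph{method with $m$ scenarios} is
a possibly randomized map from $m$ independent draws of $\mc D$ to a
profile in $\mc X$.

\begin{definition}
A profile $\bx\in\mc X$ is a \emph{mixed-integer $\epsilon$-Nash
equilibrium} ($\epsilon$-MI-NE) if
$J_i(\bx)\le J_i(y_i,\bx_{-i})+\epsilon$ for every $i\in\mc I$ and
$y_i\in\mc X_i$.\hfill$\square$
\end{definition}

\subsection{Generalized ordinal and exact potential games}

\begin{definition}
A function $P:\mc X\to\R$ is a \emph{generalized ordinal potential},
with nondecreasing \emph{forcing function}
$\phi:(0,\infty)\to(0,\infty)$, if every unilateral move that lowers the
mover's cost $J_i$ by $t>0$ lowers $P$ by at least $\phi(t)$. It is an
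\emph{exact potential} if every unilateral move changes $P$ and the
mover's cost by the same amount.\hfill$\square$
\end{definition}

Fix $\epsilon\in(0,1/2]$ and positive integers $d$ and $T$.

\begin{assumption}\label{ass:main}
Each $\mc X_i$ has at most $2^d$ elements, and \eqref{eq:game} has a
generalized ordinal potential with
$\max P-\min P\le T\phi(\epsilon/2)$.\hfill$\square$
\end{assumption}

The potential concerns the expected costs only, and it need not be
known. Continuous variables are handled in Corollary~\ref{cor:mi}.

\subsection{Differential privacy}

A randomized map $M$ of a tuple $S$ is \emph{$(\eta,\delta)$-private} if
$\Pr[M(S)\in A]\le e^\eta\Pr[M(S')\in A]+\delta$ for all events $A$ and
all $S,S'$ that differ in one entry. Let $\Lap(b)$ denote the law with
density $e^{-|t|/b}/(2b)$. We need two facts.

\begin{proposition}\label{prop:dp}\textup{\cite[Ths.~3.23, 3.20]{DR14}}
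\begin{enumerate}
\item[i)] Let $g_1,g_2,\dots$ be finitely many adaptively chosen real
functions of $S$, each changing by at most $s$ when one entry is
replaced. Draw independent $\nu\sim\Lap(b)$ and $\zeta_j\sim\Lap(2b)$.
Reporting whether $g_j(S)+\zeta_j\ge\nu$, up to and including the first
positive outcome, is $(2s/b,0)$-private.
\item[ii)] Let $\eta\le1$ and $\delta\le1/e$. An adaptive composition of
$k$ maps, each $(\eta/\sqrt{8k\ln(1/\delta)},0)$-private, is
$(\eta,\delta)$-private.\hfill$\square$
\end{enumerate}
\end{proposition}

\section{A proximal-like algorithm for stochastic MI-NEPs}\label{sec:algo}

An agent that considers a move must decide whether its expected gain is
significant. We first show how to make a long sequence of such decisions
with the same scenarios, and then apply this to \eqref{eq:game}.

\subsection{Testing gains with reweighted scenarios}

Algorithm~\ref{alg:test} receives up to $Q$ measurable functions
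$q:\Xi\to[-1,1]$, one at a time, and accepts or rejects each. Write
$\mc Dq$ for the mean of $q$ under $\mc D$. Set
\begin{gather*}
 R\coloneqq\lceil2\log_2(1/\epsilon)\rceil+1,\quad
 \gamma\coloneqq\frac{\epsilon}{20R},\quad
 \delta\coloneqq\frac{\gamma}{160R},\\
 b\coloneqq\frac{\gamma}{6\ln\big(10R(Q+2^R)/\delta\big)},\quad
 k_0\coloneqq T+1,
\end{gather*}
and, for $r=1,\dots,R$,
\begin{gather}
 k_r\coloneqq2^{R-r},\qquad
 \eta_r\coloneqq\frac\gamma4\sqrt{k_r/R},\nonumber\\
 m_r\coloneqq\left\lceil\frac{8}{b\eta_r}
 \sqrt{8(k_{r-1}+k_r)\ln(1/\delta)}\right\rceil.\label{eq:mr}
\end{gather}
Then $\epsilon^{-2}\le k_1<2\epsilon^{-2}$, $k_R=1$ and $\eta_r\le1/2$.

The scenarios are divided into independent pools $S_1,\dots,S_R$ of sizes
$m_1,\dots,m_R$. We write $\langle f\rangle_r$ for the average of $f$
over $S_r$. Let $\psi$ be the Huber function, equal to $t^2/2$ for
$|t|\le1$ and to $|t|-1/2$ otherwise. Each pool carries a correction
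$w_r:\Xi\to\R$ and estimates $\mc Dq$ by
\begin{equation}\label{eq:est}
 \hat q_r\coloneqq\big\langle(1-\psi'(w_r))\,q\big\rangle_r .
\end{equation}
The weights $1-\psi'(w_r)$ lie in $[0,2]$. Only the values of $w_r$ on
$S_r$ have to be stored.

\begin{algorithm}[t]
\caption{Gain test with reweighted scenarios}\label{alg:test}
\DontPrintSemicolon
Initially, set $w_r=0$ and draw $\nu_r\sim\Lap(b)$ for all $r$.
Every $\zeta$ below is a fresh draw from $\Lap(2b)$.\;
\smallskip
On input $q$:\;
1) Compute $\hat q_1,\dots,\hat q_R$ by \eqref{eq:est}.\;
2) For $r=1,\dots,R-1$ and $\sigma=\pm1$ in turn, test whether
\begin{equation}\label{eq:compare}
 \sigma(\hat q_r-\hat q_{r+1})+\zeta\ge3\gamma+\nu_r+\nu_{r+1}.
\end{equation}
If so, make a \emph{correction at level $r$}: add $\gamma\sigma q$ to
$w_r$, subtract $\gamma\sigma q/2$ from $w_{r+1}$, and redraw $\nu_r$ and
$\nu_{r+1}$. Then abort if this is the $k_r$-th correction at level $r$
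in the run, and return to 1) otherwise.\;
3) If $\hat q_1+\zeta\ge3\epsilon/4+\nu_1$, redraw $\nu_1$ and accept.
Otherwise reject.\;
\end{algorithm}

\begin{theorem}\label{th:test}
Algorithm~\ref{alg:test} uses
\[
 O\!\left(\Big(\frac{\sqrt T}{\epsilon}+\frac1{\epsilon^2}\Big)
 \log\frac Q\epsilon\,\log^4\frac1\epsilon\right)
\]
scenarios. Suppose it receives at most $Q$ inputs, each determined by
the previous answers, and is stopped no later than its $(T+1)$-th
acceptance. Then, for every $\mc D$, with probability at least $3/4$ it
does not abort, every accepted $q$ has $\mc Dq\ge\epsilon/2$, and every
rejected $q$ has $\mc Dq\le\epsilon$.\hfill$\square$
\end{theorem}

\begin{proof}
Since $\ln(1/\delta)=O(R)$, \eqref{eq:mr} gives
\[
 m_r=O\big(R^3\epsilon^{-2}\log(Q/\epsilon)\sqrt{1+k_{r-1}/k_r}\big).
\]
The sample bound follows from $k_0/k_1\le2T\epsilon^2$ and
$k_{r-1}/k_r=2$ for $r\ge2$.

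For the analysis we use an \emph{extended run}, in which step 2) also
tests \eqref{eq:compare} for $r=R$, with $\hat q_{R+1}\coloneqq\mc Dq$
and $\nu_{R+1}\coloneqq0$. A correction at level $R$ changes $w_R$ only,
and it causes an abort because $k_R=1$. If the extended run does not
abort, it therefore gives the same answers as the actual run with the
same random draws. It suffices to prove the claim for the extended run.

\emph{Step 1: correctness of the answers.}
Step 1) is executed at most $Q+2^R$ times. Each execution is followed by
at most $2R+1$ tests, and each test causes at most three Laplace draws.
Including the initial ones, there are at most $10R(Q+2^R)$ draws. Let
$\mc G$ be the event that all have absolute value at most $\gamma/3$. By
the choice of $b$, $\Pr[\mc G]\ge1-\delta$.

On $\mc G$, whenever step 3) is reached,
$|\hat q_r-\hat q_{r+1}|\le4\gamma$ for $r=1,\dots,R$. Hence
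\[
 |\hat q_1+\zeta-\nu_1-\mc Dq|\le4R\gamma+\gamma\le\epsilon/4,
\]
and the answer is correct. It remains to bound the probability of an
abort.

\emph{Step 2: corrections increase a potential.}
Define
\[
 \Psi_r\coloneqq\langle w_r-\psi(w_r)\rangle_r-\mc Dw_r,\qquad
 \Phi\coloneqq\sum_{r=1}^R\frac{\Psi_r}{k_r}.
\]
Initially $\Phi=0$. Since $\psi'$ is $1$-Lipschitz and $|q|\le1$, adding
$tq$ to $w_r$ increases $\Psi_r$ by at least
$t(\hat q_r-\mc Dq)-t^2/2$. For a correction at level $r<R$, use this
with $t=\gamma\sigma$ in pool $r$ and $t=-\gamma\sigma/2$ in pool $r+1$.
The terms in $\mc Dq$ cancel because $k_{r+1}=k_r/2$, so $\Phi$
increases by at least
\[
 \big(\gamma\sigma(\hat q_r-\hat q_{r+1})-\gamma^2\big)/k_r .
\]
This bound also holds for $r=R$. On $\mc G$, \eqref{eq:compare} implies
$\sigma(\hat q_r-\hat q_{r+1})\ge2\gamma$, so the increase is at least
$\gamma^2/k_r$.

From now on, $w_r$, $\Psi_r$ and $\Phi$ denote final values. We have
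$\Phi\ge0$ on $\mc G$, and $\Phi\ge\gamma^2$ if in addition the run
aborts. On every run,
\begin{equation}\label{eq:wbound}
 \sup_\Xi|w_r|\le2\gamma k_r,
\end{equation}
since $w_r$ receives at most $k_r$ updates of size $\gamma$ and $2k_r$
updates of size $\gamma/2$. In particular $\Phi\ge-6R\gamma$ always, and
so
\begin{equation}\label{eq:markov}
 \gamma^2\Pr[\mc G\text{ and abort}]\le\E\Phi+6R\gamma\delta.
\end{equation}

\emph{Step 3: $w_r$ is an $(\eta_r,\delta)$-private function of $S_r$.}
Pool $r$ takes part in the tests at levels $r-1$ and $r$, where level $0$
means step 3). Fix the other pools, the successive values of their
$\nu$'s, and the noise of all other tests. The inputs and the functions
$w_1,\dots,w_R$ are then determined, at every moment, by the previous
outcomes of the tests involving pool $r$.

Each of these tests has the form $g(S_r)+\zeta\ge\nu_r$, with $g$
determined by those outcomes. By \eqref{eq:est}, replacing one entry of
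$S_r$ changes $g$ by at most $4/m_r$. Moreover, $\nu_r$ is redrawn
exactly after the positive outcomes. The tests thus form at most
$k_{r-1}+k_r$ consecutive instances of Proposition~\ref{prop:dp}.i),
each $(8/(bm_r),0)$-private. The claim follows from \eqref{eq:mr} and
Proposition~\ref{prop:dp}.ii), after averaging over the fixed variables.

\emph{Step 4: privacy bounds the potential.}
Let $\xi$ be the $j$-th entry of $S_r$, and obtain $S_r'$ by replacing it
with an independent draw from $\mc D$. Let $w_r'$ be the result of a run
on $S_r'$, and put $X\coloneqq w_r(\xi)$ and $X'\coloneqq w_r'(\xi)$.
As $w_r'$ is independent of $\xi$ and has the law of $w_r$, we have
$\E X'=\E[\mc Dw_r]$.

Conditionally on $(S_r,S_r')$, Step 3 compares the laws of $X$ and $X'$.
Integrating their tail probabilities, using \eqref{eq:wbound} and
removing the conditioning, we obtain for the positive and negative parts
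\begin{align*}
 \E X'_+&\ge e^{-\eta_r}\E X_+-2\gamma k_r\delta,\\
 \E X'_-&\le e^{\eta_r}\E X_-+2\gamma k_r\delta.
\end{align*}
With $\kappa\coloneqq e^{\eta_r}-1\le1$, this gives
$\E X-\E X'\le\kappa\E|X|+4\gamma k_r\delta$. Since
$\kappa|t|-\psi(t)\le\kappa^2/2\le\eta_r^2$ for all $t$, averaging over
$j$ yields $\E\Psi_r\le\eta_r^2+4\gamma k_r\delta$. Therefore
\[
 \E\Phi\le\gamma^2/16+4R\gamma\delta.
\]
As $10R\gamma\delta=\gamma^2/16$, \eqref{eq:markov} gives
$\Pr[\mc G\text{ and abort}]\le1/8$. The total failure probability is at
most $1/8+\delta\le1/4$.
\end{proof}

Theorem~\ref{th:test} is not specific to games. To estimate the mean of
$f:\Xi\to[0,1]$, submit $f-s$ for $s=1,1-\epsilon,\dots$, as long as
$s\ge0$. Return the first accepted $s$, or $0$ if there is none. With
probability at least $3/4$, this estimates $T$ adaptively chosen means
within $2\epsilon$ from $\tilde O(\sqrt T/\epsilon+1/\epsilon^2)$
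samples. The corresponding bound in \cite{BNSSSU16} is
$\tilde O(\sqrt T/\epsilon^2)$.

\subsection{Equilibrium seeking}

\begin{algorithm}[t]
\caption{Proximal-like method with scenario reuse}\label{alg:main}
\DontPrintSemicolon
Choose $\bx\in\mc X$. Start Algorithm~\ref{alg:test} with
$Q=(T+1)N2^d$.\;
Visit the pairs $(i,y_i)$, with $i\in\mc I$ and $y_i\in\mc X_i$, in a
fixed cyclic order. At $(i,y_i)$, agent $i$ submits
\[
 q(\cdot)=F_i(\bx,\cdot)-F_i(y_i,\bx_{-i},\cdot)
\]
and sets $x_i=y_i$ if $q$ is accepted.\;
Return $\bx$ after a full cycle of rejections, an abort, or $T+1$
acceptances, whichever comes first.\;
\end{algorithm}

In Algorithm~\ref{alg:main}, each agent evaluates only its own cost. It
then passes on the profile and the state of Algorithm~\ref{alg:test}. If
$\hat J_i$ denotes the weighted average of $F_i$ over $S_1$, a move to
$y_i\ne x_i$ is made exactly when
\[
 \hat J_i(y_i,\bx_{-i})+\tau\rho(y_i-x_i)\le\hat J_i(\bx),
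\]
where $\tau=3\epsilon/4+\nu_1-\zeta$ and $\rho(t)=\one[t\ne0]$. This
$\rho$ is the pointwise limit, as $\alpha\to\infty$, of the functions
$1-e^{-\alpha\|t\|_1}$, which are integer-compatible regularizers in the
sense of \cite{FFSSS22}. The rule of staying put unless the gain is
significant now has a statistical role: rejected moves enter the sample
size only through $\log Q$.

\begin{theorem}\label{th:upper}
Under Assumption~\ref{ass:main}, Algorithm~\ref{alg:main} returns an
$\epsilon$-MI-NE with probability at least $3/4$, using
\[
 O\!\left(\Big(d+\log\frac{NT}{\epsilon}\Big)
 \Big(\frac{\sqrt T}{\epsilon}+\frac1{\epsilon^2}\Big)
 \log^4\frac1\epsilon\right)
\]
scenarios.\hfill$\square$
\end{theorem}

\begin{proof}
At most $Q$ inputs are submitted, and each is determined by the previous
answers. On the event of Theorem~\ref{th:test} there is no abort, and
every move lowers $P$ by at least $\phi(\epsilon/2)$. There are thus at
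most $T$ moves, and the run ends with a full cycle of rejections. Every
deviation from the final profile then gains at most $\epsilon$.
\end{proof}

The number of operations is polynomial in $N$, $T$, $1/\epsilon$ and
$2^d$. It is exponential in the dimension of a single agent, because
strategies are enumerated.

\begin{corollary}\label{cor:mi}
Suppose that each agent has at most $n$ variables, all in $[-B,B]$, and
that $J_i$ is $L$-Lipschitz in the continuous variables of agent $i$ for
the maximum norm. Put
\[
 d\coloneqq\big\lceil n\log_2(2+2B\max\{1,L/\epsilon\})\big\rceil.
\]
If \eqref{eq:game} has a generalized ordinal potential with
$\sup P-\inf P\le T\phi(\epsilon/2)$, the number of scenarios in
Theorem~\ref{th:upper} suffices to find a $2\epsilon$-MI-NE with
probability at least $3/4$. If it has an exact potential,
$\tilde O(d\sqrt N/\epsilon^{3/2}+d/\epsilon^2)$ scenarios
suffice.\hfill$\square$
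\end{corollary}

\begin{proof}
For each value of the integer variables, keep one point of $\mc X_i$ in
each occupied cell of a grid of side $\epsilon/L$. The restricted game
satisfies Assumption~\ref{ass:main}, and each of its $\epsilon$-MI-NE is
a $2\epsilon$-MI-NE of \eqref{eq:game}. An exact potential has
$\phi(t)=t$ and range at most $N$, since any two profiles are joined by
$N$ unilateral moves. Hence $T=\lceil2N/\epsilon\rceil$ is admissible.
\end{proof}

\section{A lower bound for all methods}\label{sec:lower}

A method need not follow an improvement path, and it may inspect the
sampled costs of every profile. We show that it still needs the number
of scenarios in \eqref{eq:rate}.

\begin{theorem}\label{th:lower}
There are absolute constants $c_0,C_0>0$ with the following property.
Let $\epsilon\le1/128$, $64\le T\le32N$ and $d\ge C_0\log_2T$. There are
strategy sets, functions $F_i$ and a family of laws, all satisfying
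Assumption~\ref{ass:main}, such that every method with
\[
 m\le c_0\,d\,\big(\sqrt T/\epsilon+1/\epsilon^2\big)
\]
scenarios returns an $\epsilon$-MI-NE with probability at most $1/4$
under some law of the family.\hfill$\square$
\end{theorem}

In the hard game, the agents build a path in a tree. Each must choose a
node with a high mean and announce the sum of the means before it. A
scenario carries no further information once its own sum departs from
an announcement. Choosing high means inflates the sums of the sampled
scenarios, so correct announcements eventually silence a small sample.

\begin{proof}
It suffices to treat the two terms separately and to use the family
that corresponds to the larger one. Unused agents get a single strategy.
Finite strategy sets are identified with sets of integers.

For the term $d/\epsilon^2$, take one agent with $2^d$ strategies and
independent Bernoulli costs. One uniformly chosen strategy has mean
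$1/2-2\epsilon$ and the others have mean $1/2$.
Assumption~\ref{ass:main} holds with $P=J_1$. Each law has relative
entropy at most $16\epsilon^2$ with respect to the uniform law. By Fano's
inequality, the success probability is at most
$(16m\epsilon^2+\ln2)/(d\ln2)$, which proves the claim. We turn to the
term $d\sqrt T/\epsilon$.

\emph{Step 1: the scenarios.}
Put
\[
 H\coloneqq\lfloor T/64\rfloor,\ \ K\coloneqq2^{\lfloor d/2\rfloor},\ \
 a\coloneqq16\epsilon,\ \ \omega\coloneqq5\sqrt H,
\]
and $\mc L\coloneqq\{1,\dots,K\}\times\{0,\dots,H\}$. For large $C_0$,
$|\mc L|+1\le2^d$. A \emph{node} is a word $v$ over $\mc L$ of length
between $1$ and $H$. Its \emph{ancestors} are its nonempty proper
prefixes, and its \emph{announcement} $c(v)$ is the second component of
its last letter.

The laws are indexed by parameters $\theta_v\in[0,a]$, one for each node.
Draw independent signs $z_v\in\{-1,1\}$ with
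\[
 \Pr[z_v=z]=\frac{e^{\theta_vz}}{2\cosh\theta_v},\qquad
 \mu_v\coloneqq\E z_v=\tanh\theta_v.
\]
The scenario $\xi=(\xi_v)_v$ is defined by increasing length of $v$. Let
$u_v$ be the sum of $\xi_{v'}$ over the ancestors $v'$ of $v$. Set
$\xi_v\coloneqq z_v$ if $|u_{v'}-c(v')|\le3\omega$ for $v'=v$ and for all
ancestors $v'$ of $v$. Otherwise set $\xi_v\coloneqq0$. Finally, let
\[
 q_v(\xi)\coloneqq\xi_v\,\one[\,|u_v-c(v)|\le\omega\,],\qquad
 g_v\coloneqq\mc Dq_v .
\]
The function $q_v$ does not depend on $\theta$. The event
$\{\xi_v\ne0,\ |u_v-c(v)|\le\omega\}$ is determined by the ancestors of
$v$. Denoting its probability by $\beta_v$, we get
\begin{equation}\label{eq:g}
 g_v=\beta_v\mu_v\in[0,a].
\end{equation}

\emph{Step 2: the game.}
There are $H$ \emph{builders}, with strategies $x_t\in\mc L\cup\{\bot\}$,
and one \emph{auditor}, with strategy $y\in\{0,\dots,H\}$. Note that
$H+1\le N$. Let $h\ge0$ be the largest index such that $x_1,\dots,x_h$
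all differ from $\bot$, and let $v_t\coloneqq(x_1,\dots,x_t)$ for
$t\le h$. The \emph{raw cost} of builder $t$ is given by the first case
that applies:
\begin{enumerate}
\item[a)] If an earlier builder plays $\bot$, or if $t=1$ and $y\ne0$,
it is $\one[x_t\ne\bot]$.
\item[b)] If $y\ne0$, or if a later builder does not play $\bot$, it is
$0$.
\item[c)] Otherwise it is $0$ for $x_t=\bot$, and $a/2-q_{v_t}(\xi)$ for
$x_t\ne\bot$.
\end{enumerate}
The applicable case does not depend on $x_t$. The raw cost of the auditor
is $0$ if $y=0$, $q_{v_y}(\xi)-a/2$ if $1\le y\le h$, and $1$ if $y>h$.
Define $F_i\coloneqq(2+\text{raw cost})/4\in[0,1]$. An $\epsilon$-MI-NE
is then a profile at which no move gains more than $a/4$ in expected raw
cost.

\emph{Step 3: the potential.}
Let $D\coloneqq1$ if $h\ge1$ and either $y\ne0$ or $g_{v_t}<a/2$ for some
$t\le h$. Let $D\coloneqq0$ otherwise. Let $U$ be the number of builders
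$t>h$ with $x_t\ne\bot$. Let $V$ equal $0$, $g_{v_y}/a-1/2$ or $1$ in the
three cases of the auditor's cost. Define
\[
 P\coloneqq\sum_{t\le h}\Big(\frac12-\frac{g_{v_t}}a\Big)+U+V+(2H+2)D.
\]
Its range is at most $8H$.

No improving move raises $D$. Indeed, suppose $D=0$. If $h\ge1$, the
auditor has no improving move, and if $h=0$, its moves leave $D=0$. A
move under a) does not change $v_1,\dots,v_h$. An improving move under
c) appends a node with $g_v>a/2$, or replaces the last node by such a
node.

Now consider a move with expected raw gain $\Delta>0$. There are four
possibilities.
\begin{itemize}
\item A move under c) lowers the sum in $P$ by $\Delta/a$ and leaves
$U=V=0$.
\item A move of the auditor lowers $V$ by at least $\min\{1/2,\Delta/a\}$
and leaves the sum and $U$ unchanged.
\item A move under a) with $t>1$ lowers $U$ by $1$ and changes no other
term.
\item A move under a) with $t=1$ takes $D$ from $1$ to $0$. The other
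terms rise by at most $H/2+(H-1)+3/2$, so $P$ falls by at least $1$.
\end{itemize}
Hence $P$ is a generalized ordinal potential for the costs $J_i$, with
$\phi(t)=\min\{1/2,t/(4\epsilon)\}$. Since $\phi(\epsilon/2)=1/8$ and
$64H\le T$, Assumption~\ref{ass:main} holds for every $\theta$.

\emph{Step 4: the equilibria.}
Call $\theta$ \emph{rich} if, for every word of length less than $H$ and
every announcement, one of the $K$ extensions $v$ with that announcement
has $\theta_v\ge0.9a$. We claim that for rich $\theta$, every
$\epsilon$-MI-NE has $h=H$ and satisfies
\begin{equation}\label{eq:necessary}
 \theta_{v_t}\ge\frac a4,\qquad
 \Big|c(v_t)-\sum_{j<t}\mu_{v_j}\Big|\le2\omega
\end{equation}
for all $t\le h$.

If $y\ne0$, builder $1$ must play $\bot$, and the auditor then gains $1$
by moving to $0$. So $y=0$, and $U=0$ by a). The auditor's equilibrium
condition gives $g_{v_t}\ge a/4$ for $t\le h$. By \eqref{eq:g}, it
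follows that $\theta_{v_t}\ge a/4$ and $\beta_{v_t}\ge1/4$. By
Kolmogorov's maximal inequality, the event
\[
 \mc E\coloneqq\Big\{\Big|\sum_{j\le t}(z_{v_j}-\mu_{v_j})\Big|
 \le4\sqrt H\ \text{ for all }t\le h\Big\}
\]
has probability at least $15/16$. It therefore meets the event defining
$\beta_{v_t}$, on which $u_{v_t}=\sum_{j<t}z_{v_j}$. This proves
\eqref{eq:necessary}. By induction on $t$, \eqref{eq:necessary} in turn
implies $\xi_{v_t}=z_{v_t}$ on $\mc E$ for all $t\le h$.

Suppose $h<H$. Choose an extension $v$ of $(x_1,\dots,x_h)$ with
$\theta_v\ge0.9a$ and with $c(v)$ an integer nearest to
$\sum_{j\le h}\mu_{v_j}$. On $\mc E$ we have
$|u_v-c(v)|\le4\sqrt H+1/2\le\omega$ and $\xi_v\ne0$. As $a\le1/8$,
\[
 g_v\ge\tfrac{15}{16}\tanh(0.9a)>\tfrac34a.
\]
Builder $h+1$ thus gains more than $a/4$, which is impossible. The claim
follows.

\emph{Step 5: the posterior.}
Draw the $\theta_v$ independently, with density proportional to
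$e^{-\lambda\theta}$ on $[0,a]$, where $\lambda\coloneqq(\ln K)/(2a)$.
Each is at least $0.9a$ with probability at least $0.1K^{-1/2}$.
Richness involves at most $2^{dH}$ conditions. It therefore fails with
probability at most $2^{dH}e^{-0.1\sqrt K}$, which is at most $1/8$ for
large $C_0$.

Assume $m\le\lambda\sqrt H/104$. This threshold is at least an absolute
constant times $d\sqrt T/\epsilon$. Condition on the $m$ scenarios and on
the internal randomness of the method, so that its output is fixed. If
the output has $h<H$, it fails for every rich $\theta$. Otherwise, let
$v_1,\dots,v_H$ be its path.

Whether $\xi_v$ vanishes is determined by the values of $\xi$ at the
ancestors of $v$. Hence the likelihood of an observed scenario is
\[
 \prod_{v:\,\xi_v\ne0}\frac{e^{\theta_v\xi_v}}{2\cosh\theta_v}.
\]
Let $Z_t$ be the sum of $\xi_{v_t}$ over the sample, and let $n_t\le m$ be
the number of nonzero terms in it. The posterior density of
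$\vartheta\coloneqq(\theta_{v_1},\dots,\theta_{v_H})$ on $[0,a]^H$ is
proportional to $e^{\ell(\vartheta)}$, where
\[
 \ell(\vartheta)\coloneqq\sum_{t=1}^H
 \big((Z_t-\lambda)\vartheta_t-n_t\ln\cosh\vartheta_t\big).
\]

Let $\mc A$ be the set of $\vartheta\in[0,a]^H$ that satisfy
\eqref{eq:necessary} for all $t$. Take $\vartheta\in\mc A$ and a sampled
scenario whose last nonzero entry on the path is at $v_t$. All its
earlier entries on the path are nonzero, and
$|u_{v_t}-c(v_t)|\le3\omega$. Consequently,
\[
 \sum_{j\le t}(\xi_{v_j}-\mu_{v_j})\le3\omega+2\omega+1\le26\sqrt H.
\]
Summing over the sample gives
\[
 \sum_{t=1}^H(Z_t-n_t\tanh\vartheta_t)\le26m\sqrt H\le\lambda H/4.
\]
Put $s\coloneqq\min\{a/4,52/\sqrt H\}$, so that $sm\le\lambda/2$.
Subtracting $s$ from every coordinate maps $\mc A$ into $[0,a]^H$. Since
$(\ln\cosh)''\le1$, for $\vartheta\in\mc A$ we have
\[
 \ell(\vartheta-s\one)-\ell(\vartheta)
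 \ge s\lambda H-\frac{s\lambda H}4-\frac{s^2mH}2\ge\frac{s\lambda H}2.
\]
The shifted set has posterior probability at most $1$. That of $\mc A$
is therefore at most $e^{-s\lambda H/2}$. The exponent
$s\lambda H/2=\min\{H(\ln K)/16,\,26\lambda\sqrt H\}$ exceeds $\ln8$ for
large $C_0$.

By Step 4, the success probability averaged over $\theta$ is at most
$1/8+1/8$. It is thus at most $1/4$ for some $\theta$.
\end{proof}

If $\epsilon\le1/128$, $64\le T\le32N$ and $d\ge C_0\log_2(NT)$, the
bounds of Theorems~\ref{th:upper} and~\ref{th:lower} differ by a factor
$O(\log^5(1/\epsilon))$. At fixed accuracy, the sample complexity in this
range is exactly of order $d\sqrt T$.

\section{Comparison with sample average approximation}\label{sec:example}

The deterministic theory obtains equilibria from a master problem that
minimizes the potential \cite{Sag17,FFSSS22}. When every scenario has an
exact potential $P_\xi$, one may minimize the sample average of $P_\xi$
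instead. The next example, in the spirit of the coding constructions in
\cite{Fel16}, shows that this can waste most of the data.

\begin{proposition}
There are absolute constants $c_1,C_1>0$ with the following property. For
all $N$, $d\ge C_1$ and $\epsilon\le1/128$, some game satisfies
Assumption~\ref{ass:main} with $T=4N$, has an exact potential in every
scenario, and behaves as follows. If $1\le m\le c_1dN/\epsilon^2$, then
with probability at least $3/4$ no minimizer of the sampled potential is
an $\epsilon$-MI-NE.\hfill$\square$
\end{proposition}

\begin{proof}
Let $K\coloneqq2^d-1$ and $\mc X_i\coloneqq\{0,\dots,K\}$. A greedy
choice gives a set $\mc C\subseteq\{1,\dots,K\}^N$ with pairwise Hamming
distances at least $N/2$ and $|\mc C|\ge(K/4)^{N/2}\ge2^{dN/4}$. A
scenario is a family of independent fair signs $(\xi_c)_{c\in\mc C}$. Set
\begin{gather*}
 P_\xi(\bx)\coloneqq8\epsilon\sum_{i}\one[x_i\ne0]
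 +\sum_{c\in\mc C}\xi_c\big(\tfrac N4-\mathrm{dist}(\bx,c)\big)_+,\\
 F_i(\bx,\xi)\coloneqq\tfrac12+\tfrac14\big(P_\xi(\bx)-P_\xi(0,\bx_{-i})\big).
\end{gather*}
By the separation of $\mc C$, a unilateral move changes the second sum by
at most $1$, so $F_i\in[0,1]$. The function $P_\xi/4$ is an exact
potential in scenario $\xi$. Since $J_i=1/2+2\epsilon\one[x_i\ne0]$, we
may take $T=4N$, and $\bx=0$ is the only $\epsilon$-MI-NE.

The sample average of $P_\xi$ vanishes at $0$. It is negative at
$c\in\mc C$ whenever the sample mean of $\xi_c$ is at most $-33\epsilon$.
These events are independent. By the standard lower bound on binomial
tails, each has probability at least $c'e^{-C'm\epsilon^2}$, for absolute
constants $c',C'>0$. For suitable $c_1$ and $C_1$, their probabilities
sum to at least $2$. One of them then occurs with probability at least
$1-e^{-2}>3/4$.
\end{proof}

On these games, Algorithm~\ref{alg:main} uses
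$\tilde O(d\sqrt N/\epsilon+d/\epsilon^2)$ scenarios. Up to logarithms,
it saves a factor $\min\{N,\sqrt N/\epsilon\}$.

\section{Conclusion}\label{sec:conclusion}

For bounded costs, and in the parameter range given at the end of
\S\ref{sec:lower}, finding an $\epsilon$-MI-NE of a generalized ordinal
potential game takes $d(\sqrt T/\epsilon+1/\epsilon^2)$ scenarios, up to
a power of $\log(1/\epsilon)$. Sequential unilateral updates attain this
rate, so a central solver has essentially no statistical advantage in
the worst case.

Two questions remain open. The first is the optimal dependence on $N$
for exact potential games, since the games behind the $\sqrt T$ term in
Theorem~\ref{th:lower} have only a generalized ordinal potential. The
second is whether the same rate can be reached with a mixed-integer
solver in place of the enumeration of each agent's strategies.

\end{document}
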